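# Finite Sample Analysis of the Number of Outputs Needed to Identify a Stable Stochastic System

Claude

*Autonomous unpublished manuscript*

## Abstract

For systems with real poles and orthogonal modes, the subspace identification method (SIM) becomes ill-conditioned when the state-to-output dimension ratio $n/m$ is large. This paper finds the quantity that replaces $n/m$ for an arbitrary stable state matrix $A$, which may have complex or repeated poles and be far from normal. Let $U_r$ be the supremum over $|z|<1$ of minus the logarithm of the product of the $n-r$ largest singular values of $(A-zI)(I-\bar zA)^{-1}$.

We consider Gaussian systems without inputs for which $\sum_k\|A^k\|$, the output gain, the noise covariances and their inverses are polynomially bounded. With any $m$ outputs, every estimator that is accurate in a small neighborhood of $A$ needs $e^{2U_m/m}/\mathrm{poly}(n)$ samples. Conversely, suppose that the output matrix carries a small dense Gaussian perturbation, and that the measurement noise covariance is known or $\|A^{-1}\|$ is polynomially bounded. Then, for $m\ge r+2$, SIM recovers the system matrices from $\exp(\mathcal O((U_r+m\log n)/(m-r)))$ samples.

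Hence $r$ outputs allow a polynomial sample size only if $U_r=\mathcal O(r\log n)$, and in that case $(1+\vartheta)r+2$ random outputs suffice for each fixed $\vartheta>0$. The latter statement fails if $\vartheta$ tends to zero. For separated poles with well-conditioned eigenvectors, the governing quantity is the $m$-th root of the Carleson constant of the poles.

## 1. Introduction

Identifying a linear time-invariant (LTI) system from its outputs alone is a basic task in control and vibration analysis, and SIM is a standard tool for it. Finite sample guarantees are available for several versions of the method [1–4]. They have the rate $\mathcal O(1/\sqrt N)$, with constants that contain the inverse of the smallest nonzero singular value of a Hankel-type matrix. Bakshi, Liu, Moitra and Yau [5] showed, for systems with inputs, that polynomial learnability is essentially a matter of how well the observability and controllability matrices are conditioned. These results do not say how many outputs make those matrices well-conditioned.

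Sun, Hu and Wang [1] studied this question for stochastic systems with real poles. Using an estimate for unitarily diagonalizable matrices, they found that the relevant singular value decays super-polynomially in $n/m$, and they inferred a super-polynomial sample size from their upper bound on the error. Lower bounds are known for real poles [6], for poles confined to a region [7] and for weakly coupled chains [8]. There are also exponential lower bounds on the conditioning of Gramians [9–11].

Much less is known in the other direction. The bounds for random block Krylov matrices in [12, 13] concern symmetric matrices, and the criteria of [14] concern diagonal ones. The Hautus test decides observability, but its quantitative form [15] does not imply exact observability in infinite dimensions [16]. The operator-theoretic approach of Fuhrmann [17] leads to a matrix corona problem, whose constants are exponential in the size of the matrix [18].

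In this paper, we determine, up to a factor arbitrarily close to one and two additional outputs, how many outputs a stable system needs for identification from polynomially many samples. The work differs from [1] in three ways: **i)** nothing is assumed about the poles or eigenvectors beyond stability with polynomial memory; **ii)** the lower bound holds for every estimator and every output matrix; **iii)** there is a converse, attained by SIM with outputs chosen without knowledge of the system.

The contributions are as follows.

- We introduce a determinantal form $U_r$ of the Hautus test. For every stable $A$, it bounds the smallest singular value of the observability operator from above for all output matrices, and from below for randomly perturbed ones (Theorem 1). We know of no earlier converse of this kind for non-normal matrices.
- For well-conditioned Gaussian noise, we derive lower and upper bounds on the sample size (Theorems 2 and 3), and a threshold for the number of outputs (Corollary 1). The upper bounds require a known measurement noise covariance or a bound on $\|A^{-1}\|$.
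- For diagonalizable systems with distinct poles, we bound the cost of estimating the poles from both sides in terms of their Carleson constant (Theorem 4).

Several ingredients are classical. The easier half of Theorem 1 extends the input-normal form argument of Mullhaupt and Riedel [9]. Conditions that are uniform over the Möbius transforms of an operator occur in similarity theory [19]. We also use the characteristic function of Sz.-Nagy and Foias [20], Skoda's division theorem [21] and Crofton's formula [22]. The main new step is Lemma 8, which uses the randomness of the outputs to replace the matrix corona problem by a scalar one.

Section 2 states the problem and recalls SIM. Sections 3 and 4 treat the system matrices and the poles. Section 5 gives examples. All theorems are proved in the appendix.

**Notations**: $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\operatorname{cond}$ is the condition number. For a square matrix $F$, $\pi_r(F)$ is the product of all its singular values except the $r$ smallest, an empty product being $1$. We write $\operatorname{vol}(Y)=\det(Y^*Y)^{1/2}$. The open unit disc is $\mathbb D$. The letter $c$ denotes sufficiently large absolute constants.

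## 2. Problem Setup

Consider the system
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises $w_k\sim\mathcal N(0,\mathcal Q)$ and $v_k\sim\mathcal N(0,\mathcal R)$ and the initial state are mutually independent.

**Assumption 1.** The matrix $A$ is stable, so its memory $\tau=\tau(A)=\sum_{k\ge0}\|A^k\|$ is finite. The number $\kappa\ge1$ satisfies $\kappa^{-1}I\preceq\mathcal Q\preceq\kappa I$ and $\kappa^{-1}I\preceq\mathcal R\preceq\kappa I$.

Let $\Sigma=\sum_kA^k\mathcal Q(A^k)^\top$ be the stationary state covariance. Let $P\preceq\Sigma$ be the steady-state prediction error covariance of the Kalman filter. The Kalman gain is $K=AL$, where $L=PC^\top(CPC^\top+\mathcal R)^{-1}$.

**Assumption 2.** The order $n$ is known, and $x_0\sim\mathcal N(0,P)$, so that the filter started at zero is in steady state, as in [2].

The data are $N$ independent trajectories $y_0,\dots,y_{2T-1}$. An estimate *recovers $A$ to accuracy $\varepsilon$* if $\|\mathcal T^{-1}\widehat A\mathcal T-A\|\le\varepsilon$ for some invertible $\mathcal T$. It *recovers $(A,C,K)$ to accuracy $\varepsilon$* if the same $\mathcal T$ also gives $\|\widehat C\mathcal T-C\|\le\varepsilon$ and $\|\mathcal T^{-1}\widehat K-K\|\le\varepsilon$.

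Some output matrices make a system unobservable however large $m$ is. The upper bounds therefore use the model of smoothed analysis [23].

**Definition 1.** For $0<\nu\le1$, the output matrix is *$\nu$-smoothed* if $C=C_0+\nu G$, where $\|C_0\|\le\kappa$ and $G$ has independent standard Gaussian entries. The matrix $G$ is drawn once, after $A,\mathcal Q,\mathcal R,C_0$ are fixed.

The choice $C_0=0$ is allowed, and SIM is not given $C$.

### 2.1. Subspace identification method

Stack $y_0,\dots,y_{T-1}$ into $y_p$ and $y_T,\dots,y_{2T-1}$ into $y_f$. Let $Y_p$ and $Y_f$ have one such column for each trajectory. We use the method analyzed in [1].

**Step 1**: Compute $\widehat{\mathcal H}=Y_fY_p^\top(Y_pY_p^\top)^{-1}$.

**Step 2**: Use the SVD to factor its best rank-$n$ approximation as $\widehat{\mathcal H}_n=\widehat\Gamma\widehat{\mathcal K}$, with inner dimension $n$.

**Step 3**: Set $\widehat A=\widehat\Gamma_p^\dagger\widehat\Gamma_f$, where the subscripts $p$ and $f$ delete the last and the first $m$ rows, respectively. Take the first $m$ rows of $\widehat\Gamma$ as $\widehat C$ and the last $m$ columns of $\widehat{\mathcal K}$ as $\widehat K$.

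If $A$ is singular, the population regression matrix has rank less than $n$. When $\mathcal R$ is known, an *overlapping variant* avoids this. It appends $y_T$ to $y_p$, subtracts $N\mathcal R$ from the block of $Y_fY_p^\top$ that pairs $y_T$ with itself, and multiplies the last $m$ columns of $\widehat{\mathcal K}$ by $\widehat A$ to obtain $\widehat K$. We put $\omega=\|A^{-1}\|$ for the standard method and $\omega=1$ for the variant.

## 3. Finite Sample Analysis of System Matrices

First, we study the observability operator
$$
\Gamma=\Gamma(A,C):x\mapsto(CA^kx)_{k\ge0}\in\ell^2,\qquad \|\Gamma\|\le\tau\|C\|.
$$

**Definition 2.** For $z\in\mathbb D$, let $b_z(A)=(A-zI)(I-\bar zA)^{-1}$. The *excess dissipation* of $A$ at rank $r$ is
$$
U_r=U_r(A)=\sup_{z\in\mathbb D}\ \sum_{i=1}^{n-r}\log\frac1{\sigma_i(b_z(A))}=-\log\inf_{z\in\mathbb D}\pi_r(b_z(A)).
$$

**Remark 1.** The matrix $b_z(A)$ is continuous on the closed disc and equals $-zI$ on the unit circle. Hence $U_r\ge0$, and $U_r$ is finite exactly when every eigenvalue has geometric multiplicity at most $r$. This is the Hautus condition for some $r$ outputs to make $A$ observable. The size of $U_r$ measures the contraction of volume that remains after the $r$ most contracted directions are set aside.

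**Theorem 1.** Let $A\in\mathbb R^{n\times n}$ be stable.

(i) Every $C\in\mathbb R^{m\times n}$ satisfies $\sigma_n(\Gamma)\le\|\Gamma\|\,e^{-U_m/m}$.

(ii) Let $1\le r\le n$, $m\ge r+2$ and $\delta\in(0,1)$. If $C$ is $\nu$-smoothed, then with probability at least $1-2\delta$,
$$
\sigma_n(\Gamma)\ \ge\ \frac{\nu\,\delta^{3/2}}{4m^2n^2\tau^2}\left(\frac{\nu}{3\tau\|C\|}\right)^{\frac{5r}{2(m-r)}}\exp\left(-\frac{5\,U_r}{2(m-r)}\right). \tag{2}
$$

Second, a small value of $\sigma_n(\Gamma)$ obstructs every method. The next result is an output-only counterpart of the lower bound in [5].

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $\|C\|\le\kappa$, and $0<\varepsilon\le1/(6n\tau)$. There is a matrix $A'$ with $\|A'-A\|=3n\varepsilon$ and $\tau(A')\le2\tau$ that has the following property. If an estimator recovers the state matrix to accuracy $\varepsilon$ with probability at least $2/3$ under both $A$ and $A'$, then
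$$
NT\ \ge\ \frac{1}{c\,n^3m\kappa^6\tau^5\varepsilon^2\,\sigma_n(\Gamma)^2}\ \ge\ \frac{e^{2U_m/m}}{c\,n^3m\kappa^8\tau^7\varepsilon^2}. \tag{3}
$$
This holds even if the estimator knows $C$, $\mathcal Q$ and $\mathcal R$.

Third, SIM succeeds when the system is well observable both forward and backward in time.

**Lemma 1.** Suppose that Assumptions 1 and 2 hold and $\|C\|\le\kappa$. Let $s\in(0,1]$ be a lower bound on both $\sigma_n(\Gamma(A,C))$ and $\sigma_n(\Gamma(A^\top,C\Sigma))$. Put $M_0=2nm\tau\kappa$, and let $\varepsilon,\delta\in(0,1)$. If
$$
T\ge c\tau\log(M_0/s),\qquad N\ge M_0^c\,\omega^2\,T\,s^{-4}\varepsilon^{-2}\log(2/\delta),
$$
then SIM recovers $(A,C,K)$ to accuracy $\varepsilon$ with probability at least $1-\delta$.

Together with Theorem 1, this gives a guarantee with no hypothesis on Hankel singular values.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $C$ is $\nu$-smoothed, $1\le r\le n$ and $m\ge r+2$. Let $\varepsilon,\delta\in(0,1)$ and $M=2nm\tau\kappa/(\nu\delta)$. If
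$$
T\ge c\tau\,\frac{U_r+m\log M}{m-r},\qquad N\ge\frac{\omega^2T}{\varepsilon^2}\,M^{\frac{cm}{m-r}}\exp\left(\frac{10\,U_r}{m-r}\right),
$$
then SIM recovers $(A,C,K)$ to accuracy $\varepsilon$ with probability at least $1-6\delta$ over $C$ and the data.

Finally, consider a sequence of systems indexed by $n$, with $m$, $\tau$, $\kappa$ and $\|C\|$ at most $n^{\mathcal O(1)}$. Call it *polynomially identifiable* if there is a constant $q$ with the following property. For each $\varepsilon\in(0,1)$, some estimator with $NT\le(n/\varepsilon)^q$ recovers the state matrix to accuracy $\varepsilon$ with probability at least $2/3$, whenever that matrix is stable and within $n^{-q}$ of $A$. The neighborhood excludes an estimator that simply outputs $A$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold with $\tau,\kappa\le n^{\mathcal O(1)}$, and let $1\le r\le n$.

(i) If some choice of $r$ outputs makes the sequence polynomially identifiable, then
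$$
U_r=\mathcal O(r\log n). \tag{4}
$$

(ii) Suppose that (4) holds, and that $\mathcal R$ is known or $\|A^{-1}\|\le n^{\mathcal O(1)}$. Fix $\vartheta>0$, and let $m=r+\max\{2,\lceil\vartheta r\rceil\}$ and $\nu\ge n^{-\mathcal O(1)}$. With probability at least $1-1/n$, a $\nu$-smoothed output matrix with $m$ rows makes the system polynomially identifiable, with SIM as the estimator.

Thus optimizing both the outputs and the estimator saves at most a factor $1+\vartheta$ and two outputs, compared with random outputs and SIM. The next result shows that the exponent $m/(m-r)$ in Theorem 3 cannot be replaced by a constant.

**Proposition 1.** Let $r<m\le3r/2$ and $J=\lfloor r/(m-r)\rfloor$. There is a stable matrix of order $n=Jr$, with $\tau\le m^8$ and $U_r\le7r\log m$, for which a standard Gaussian $C\in\mathbb R^{m\times n}$ gives $\sigma_n(\Gamma)\le m^{4-J}$ with probability at least $1-2/m$.

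Here $m\le n\le m^2$. By the first inequality in (3), Corollary 1(ii) therefore fails when $m-r=o(r)$.

## 4. Finite Sample Analysis of System Poles

When the eigenvectors are well-conditioned, the answer depends only on the poles, and the exponents are sharper. Suppose that $A=X\operatorname{diag}(\lambda_1,\dots,\lambda_n)X^{-1}$ with distinct, possibly complex, poles. Put
$$
\chi=\operatorname{cond}X,\qquad\gamma=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad\Delta=\min_j\prod_{i\ne j}\left|\frac{\lambda_i-\lambda_j}{1-\bar\lambda_j\lambda_i}\right|.
$$
The number $\Delta$ is the Carleson constant of the poles. As in [1], the error is the Hausdorff distance $d_{\rm H}$ between spectra.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, $A$ is as above, and $2\le m\le n$. Let $\varepsilon,\delta\in(0,1)$, and let $M_0$ and $M$ be as in Section 3.

(i) The right inequality below holds for every $C$. The left one holds with probability at least $1-\delta$ if $C$ is $\nu$-smoothed:
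$$
\frac{\nu\delta}{2mn^2\chi}\,\Delta^{\frac1{m-1}}\ \le\ \sigma_n(\Gamma)\ \le\ \frac{2\chi\|\Gamma\|}{\gamma}\,\Delta^{\frac1m}.
$$

(ii) Let $C$ be $\nu$-smoothed. SIM gives $d_{\rm H}(\widehat A,A)\le\varepsilon$ with probability at least $1-4\delta$ if
$$
T\ge c\tau\log\big(M\chi\Delta^{-\frac1{m-1}}\big),\qquad N\ge(M\chi)^c\,\omega^2\,T\,\varepsilon^{-2}\Delta^{-\frac4{m-1}}.
$$

(iii) Let $\|C\|\le\kappa$ and $\varepsilon\le\min\{1/(6n\tau),\gamma/(12n\chi)\}$. An estimator that has Hausdorff error at most $\varepsilon$ with probability at least $2/3$, under both $A$ and the matrix $A'$ of Theorem 2, requires
$$
NT\ge M_0^{-c}(\gamma/\chi)^2\,\varepsilon^{-2}\Delta^{-\frac2m}.
$$

**Remark 2.** For these systems the rate is $N^{-1/2}$, in place of the rate $N^{-1/(2n)}$ in [1]. The rate itself comes from the Bauer–Fike theorem. The content of Theorem 4 is the size of the constant. For strongly non-normal $A$, Theorem 3 still recovers the matrix, but its poles may be much more sensitive.

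## 5. Examples

The following examples are evaluated analytically. The noise covariances are identity matrices.

**Symmetric systems.** Let $A=A^\top$ and write $\lambda_i=\tanh u_i$. The $u_i$ lie in an interval of length at most $\log2\tau$. Some unit interval, with center $u$, thus contains at least $n/\lceil\log2\tau\rceil$ of them. For $z=\tanh u$, each of these has $|b_z(\lambda_i)|=|\tanh(u_i-u)|<1/2$. Therefore
$$
U_m\ge\big(n/\lceil\log2\tau\rceil-m\big)\log2 .
$$
With polynomial memory, polynomial identification requires $m=\Omega(n/\log^2n)$. This confirms the conclusion of [1] for all estimators.

The order $n/\log^2n$ is attained. For $u_i=i(\log n)/n$, we have $\tau\le n^2$ and
$$
\log\frac1\Delta\le\frac{2n}{\log n}\int_0^\infty\log\coth u\,du=\frac{\pi^2n}{4\log n},
$$
so Theorem 4(ii) applies.

**Damped oscillations.** Let $A$ be $\rho=e^{-\zeta}$ times the cyclic shift, with $1/n\le\zeta\le1$. Then $\chi=1$ and
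$$
\Delta=\frac{n\rho^{n-1}(1-\rho^2)}{1-\rho^{2n}}\in[\rho^{n-1},\,n\rho^{n-1}].
$$
Polynomial identification takes $\Theta(1+\zeta n/\log n)$ outputs.

**Delay lines.** Let $S$ be the nilpotent shift, $(Sx)_j=x_{j+1}$, with $n\ge3$. Since $\Gamma(S,e_1^\top)$ is an isometry, Theorem 1(i) gives $U_1(S)=0$. The matrix $A=S+n^{-5}\operatorname{diag}(1,\dots,n)$ has real, distinct poles. By Lemma 4(iii) below, $\operatorname{cond}\Gamma(A,e_1^\top)\le2$, so $U_1(A)\le\log2$. With $\mathcal R$ known, three random outputs therefore suffice to identify this matrix from polynomially many samples.

In contrast, taking $z=0$ gives $U_m(S/2)\ge(n-m)\log2$. Thus $S/2$ needs $\Omega(n/\log n)$ outputs, although it has the same poles and Jordan form as $S$.

## 6. Conclusions

For stable systems with polynomial memory and well-conditioned noise, the condition $U_r=\mathcal O(r\log n)$ is necessary for polynomial identification with $r$ outputs. If $\mathcal R$ is known or $\|A^{-1}\|$ is polynomially bounded, it is sufficient for SIM with $(1+\vartheta)r+2$ random outputs. The constants $2$ and $10$ in the exponents of Theorems 2 and 3 do not match. Poles on the unit circle are not covered, and the upper bounds do not apply to unperturbed sensors that each read a single coordinate.

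## Appendix

### A.1. Some Lemmas

We use two published results. Let $d\mu$ be area measure on $\mathbb D$, normalized to have mass one.

**Lemma 2** (Skoda [21, Théorème 1], with one variable, $f=1$, $\alpha=3/2$ and no weight). Let $g=(g_1,\dots,g_p)$ be holomorphic on $\mathbb D$, with $p\ge2$ and $\int|g|^{-5}d\mu<\infty$. There is a holomorphic $h=(h_1,\dots,h_p)$ with $\sum_ih_ig_i=1$ and
$$
\int|h|^2|g|^{-3}d\mu\le3\int|g|^{-5}d\mu .
$$

**Lemma 3** (Crofton's formula, see [22]). The length of a $C^1$ curve $\xi(t)$ on a Euclidean unit sphere is $\pi$ times the expected number of zeros of $t\mapsto\langle g,\xi(t)\rangle$, where $g$ is a standard Gaussian vector.

Takagi's factorization, Weyl's product inequalities and the Bauer–Fike theorem can be found in [24].

**Lemma 4.** Let $A$ be stable.

(i) $\sum_{k\ge j}\|A^k\|\le\tau e^{-j/\tau}$.

(ii) $\sum_k(k+1)\|A^k\|^2\le\tau^4$.

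(iii) If $\|A'-A\|\le t\le1/(2\tau)$, then $\tau(A')\le2\tau$ and $\sum_k\|A'^k-A^k\|\le2\tau^2t$.

(iv) If $|z|=1$, then $\|C(I-zA)^{-1}x\|\le\sqrt{2n\tau}\,\|\Gamma x\|$.

*Proof.* (i) Let $\tau_j$ be the tail sum. Since $\tau_j\le\tau\|A^j\|$, we have $\tau_{j+1}\le(1-1/\tau)\tau_j$.

(ii) The sum equals $\sum_{i,j}\|A^{i+j}\|^2\le(\sum_i\|A^i\|^2)^2$.

(iii) Take norms in $A'^k-A^k=\sum_{i+j=k-1}A^i(A'-A)A'^j$. Every partial sum $\tau'$ of $\sum_k\|A'^k\|$ satisfies $\tau'\le\tau+t\tau\tau'$, and both claims follow.

(iv) Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Each coordinate of $C(I-zA)^{-1}x$ is a polynomial of degree less than $n$ divided by $\prod_i(1-\lambda_iz)$. In $L^2$ of the circle, the space of such functions has the orthonormal Takenaka–Malmquist basis
$$
\phi_i(z)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{j<i}\frac{z-\bar\lambda_j}{1-\lambda_jz}.
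$$
On the circle, $|\phi_i|^2\le2/(1-|\lambda_i|)\le2\tau$. Apply the Cauchy–Schwarz inequality and Parseval's identity. ∎

**Lemma 5.** Let $F,B\in\mathbb C^{n\times n}$ with $B$ invertible, and let $1\le r\le n$. Let the columns of $V$ be orthonormal right singular vectors of $F$ for its $r$ smallest singular values. Then
$$
\pi_r(BFB^{-1})\ge\pi_r(F)\,\frac{\operatorname{vol}(BV)}{\|B\|^r}\ge\frac{\pi_r(F)}{(\operatorname{cond}B)^r}.
$$

*Proof.* By perturbing zero singular values while keeping the singular vectors, we may assume that $F$ is invertible. Then $\pi_r(F)=|\det F|\,\|\wedge^rF^{-1}\|$, where $\wedge^r$ is the exterior power.

Write $FV=V'D$, where $V'$ has orthonormal columns and $D$ is the diagonal matrix of the $r$ smallest singular values. The matrix $BF^{-1}B^{-1}$ maps $BV'$ to $BVD^{-1}$. Hence
$$
\|\wedge^r(BF^{-1}B^{-1})\|\ge\frac{\operatorname{vol}(BV)}{\det D\cdot\operatorname{vol}(BV')}\ge\frac{\operatorname{vol}(BV)}{\det D\cdot\|B\|^r}.
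$$
Multiply by $|\det F|$. The second inequality follows from $\operatorname{vol}(BV)\ge\sigma_n(B)^r$. ∎

**Lemma 6.** Let $C$ be $\nu$-smoothed, let $V\in\mathbb C^{n\times r}$ be a fixed matrix with orthonormal columns, and let $m\ge r+2$. For $0<\beta\le5/2$,
$$
\mathbb E\operatorname{vol}(CV)^{-\beta}\le(3/\nu)^{r\beta}.
$$

*Proof.* Every complex subspace has an orthonormal basis whose real and imaginary parts are all mutually orthogonal, with real parts of norm at least $2^{-1/2}$. Indeed, by Takagi's factorization, a unitary change of basis makes $V^\top V=\Lambda$ diagonal and nonnegative. Writing $V=V_1+\mathrm iV_2$ and using $V^*V=I$, we obtain
$$
V_1^\top V_1=\tfrac12(I+\Lambda),\qquad V_2^\top V_2=\tfrac12(I-\Lambda),\qquad V_1^\top V_2=0 .
$$

Choose such a basis $v_1,\dots,v_r$, which leaves the volume unchanged. Then $\operatorname{vol}(CV)=\prod_jd_j$, where $d_j$ is the distance from $Cv_j$ to the complex span of $Cv_1,\dots,Cv_{j-1}$.

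Condition on those earlier vectors and on $C\operatorname{Im}v_j$, all of which are independent of $C\operatorname{Re}v_j$. The orthogonal complement of the span has dimension at least three. Let $Y=Y_1+\mathrm iY_2$ be a basis of the above type for a three-dimensional subspace of it. Then
$$
d_j\ge\|\operatorname{Re}(Y^*Cv_j)\|=\|Y_1^\top C\operatorname{Re}v_j+Y_2^\top C\operatorname{Im}v_j\|.
$$
The last vector is conditionally Gaussian in $\mathbb R^3$ with covariance at least $\nu^2I/4$. Bounding its density gives $\mathbb P(d_j\le t)\le2.2(t/\nu)^3$. The conditional expectation of $(\nu/d_j)^{5/2}$ is thus at most
$$
1+\int_1^\infty2.2\,u^{-6/5}du=12<3^{5/2}.
$$
By Jensen's inequality, that of $d_j^{-\beta}$ is at most $(3/\nu)^\beta$. Take conditional expectations successively for $j=r,\dots,1$. ∎

Suppose now that $(A,C)$ is observable. Put
$$
W=\Gamma^*\Gamma,\qquad A_\circ=W^{1/2}AW^{-1/2},\qquad C_\circ=CW^{-1/2}.
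$$
The identity $W=A^\top WA+C^\top C$ gives $A_\circ^\top A_\circ+C_\circ^\top C_\circ=I$. Choose real $B_\circ,D_\circ$ so that $\begin{bmatrix}A_\circ&B_\circ\\C_\circ&D_\circ\end{bmatrix}$ is orthogonal, and define the $m\times m$ function
$$
\Theta(z)=D_\circ+zC_\circ(I-zA_\circ)^{-1}B_\circ=\sum_{k\ge0}\Theta_kz^k .
$$
The next lemma is classical [20]. We include the short proof.

**Lemma 7.** (i) The sequences $(\Theta_ke_j)_{k\ge0}$, $1\le j\le m$, are orthonormal in $\ell^2$ and orthogonal to the range of $\Gamma$.

(ii) For $z\in\mathbb D$, the matrices $\Theta(z)$ and $b_z(A_\circ)$ are contractions with the same singular values below one, counted with multiplicity. In particular, $\pi_r(\Theta(z))=\pi_r(b_z(A_\circ))$ for every $r$.

*Proof.* For $x'=A_\circ x+B_\circ u$ and $y=C_\circ x+D_\circ u$, we have
$$
\|x'\|^2+\|y\|^2=\|x\|^2+\|u\|^2 .
$$
Run this recursion from the state $x$, with input $u$ at time zero and no later input. The state tends to zero, so the map from $(x,u)$ to the output sequence $\Gamma W^{-1/2}x+(\Theta_ku)_k$ is an isometry. This proves (i).

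For (ii), put
$$
\xi=\frac{x-\bar zx'}{\sqrt{1-|z|^2}},\qquad\xi'=\frac{x'-zx}{\sqrt{1-|z|^2}} .
$$
Then $\|\xi'\|^2-\|\xi\|^2=\|x'\|^2-\|x\|^2$ and $x=(I-\bar zA_\circ)^{-1}(\sqrt{1-|z|^2}\,\xi+\bar zB_\circ u)$. Therefore $(\xi,u)\mapsto(\xi',y)$ is unitary, with diagonal blocks $b_z(A_\circ)$ and $\Theta(\bar z)$.

If $F$ is its lower left block, then $b_z(A_\circ)^*b_z(A_\circ)=I-F^*F$ and $\Theta(\bar z)\Theta(\bar z)^*=I-FF^*$. Since $\Theta(\bar z)$ is the complex conjugate of $\Theta(z)$, the claim follows. ∎

The following lemma is the key step. Although $W^{-1/2}$ may be exponentially large, multiplying it by any scalar entry of $\Theta$, evaluated at $A$, leaves a matrix of polynomial size.

**Lemma 8.** Let $C$ be $\nu$-smoothed, and suppose that $(A,C)$ is almost surely observable. With probability at least $1-\delta$,
$$
Z:=\Big(\sum_{i,j=1}^m\|\Theta_{ij}(A)\,W^{-1/2}\|_{\rm F}^2\Big)^{1/2}\le\frac{2mn^2}{\nu\delta}.
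$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$. For $i\le m$ and $l\le n$, put
$$
E_{il}=\Gamma(A,e_ie_l^\top),\qquad Z_{il}=\|(I-\Pi)E_{il}W^{-1/2}\|_{\rm F}.
$$

Fix all entries of $C$ except $t=C_{il}$. Then $\Gamma$ is affine in $t$ with derivative $E_{il}$, and its columns stay in a fixed real space of dimension at most $2n$. Their exterior product $p(t)$ is a vector polynomial of degree at most $n$. For almost every value of the other entries, $p$ is not identically zero.

At a point $t_0$ with $p(t_0)\ne0$, the curve $p/\|p\|$ has speed $Z_{il}$. To see this, multiply $\Gamma$ on the right by the constant matrix $W(t_0)^{-1/2}$. This only rescales $p$, and it makes the columns orthonormal at $t_0$. The part of $p'(t_0)$ orthogonal to $p(t_0)$ is then a sum of $n$ mutually orthogonal terms. Each is obtained by replacing one column with the corresponding column of $(I-\Pi)E_{il}W^{-1/2}$.

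The polynomial $\langle g,p(t)\rangle$ almost surely has at most $n$ zeros. Applying Lemma 3 on each interval where $p\neq0$ gives $\int_{\mathbb R}Z_{il}\,dt\le\pi n$. The density of $t$ is at most $1/(\nu\sqrt{2\pi})$, so
$$
\mathbb EZ_{il}\le2n/\nu. \tag{5}
$$

The inner product of $E_{il}x=(e_i\,e_l^\top A^kx)_k$ with $(\Theta_ke_j)_k$ is $e_l^\top\Theta_{ij}(A)x$. By Lemma 7(i) and Bessel's inequality,
$$
\sum_j|e_l^\top\Theta_{ij}(A)x|^2\le\|(I-\Pi)E_{il}x\|^2 .
$$
Sum over the columns $x$ of $W^{-1/2}$ and over $i$ and $l$. This gives $Z^2\le\sum_{i,l}Z_{il}^2$, and hence $Z\le\sum_{i,l}Z_{il}$. The result follows from (5) and Markov's inequality. ∎

### A.2. The proof of Theorem 1

#### A.2.1. Arbitrary outputs

Part (i) is trivial if $(A,C)$ is unobservable or $m\ge n$. Otherwise, Lemmas 7(ii) and 5 give, for every $z\in\mathbb D$,
$$
1=\pi_m(\Theta(z))=\pi_m(b_z(A_\circ))\le(\operatorname{cond}W^{1/2})^m\,\pi_m(b_z(A)).
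$$
Since $\operatorname{cond}W^{1/2}=\|\Gamma\|/\sigma_n(\Gamma)$, taking the infimum over $z$ proves (i).

#### A.2.2. A lower bound on $\|\Theta(z)\|$

For part (ii), put $d=m-r\ge2$. We may assume that $U_r<\infty$. Every eigenspace then has dimension at most $r$, so $(A,C)$ is almost surely observable by Lemma 6 and the Hautus test.

Fix $z\in\mathbb D$, and let $V_z$ be the matrix of Lemma 5 for $F=b_z(A)$. It does not depend on $C$. The number $\pi_r(\Theta(z))$ is a product of $d$ singular values, and $W\succeq C^\top C$. Thus Lemmas 7(ii) and 5 yield
$$
\|\Theta(z)\|^d\ge\pi_r(b_z(A_\circ))\ge e^{-U_r}\frac{\operatorname{vol}(W^{1/2}V_z)}{\|\Gamma\|^r}\ge e^{-U_r}\frac{\operatorname{vol}(CV_z)}{(\tau\|C\|)^r}.
$$
Lemma 6 with $\beta=5/d$ gives
$$
\mathbb E\big[\|C\|^{-5r/d}\,\|\Theta(z)\|^{-5}\big]\le(3\tau/\nu)^{5r/d}e^{5U_r/d}.
$$
By Lemma 7(ii), $\|\Theta(z)\|$ is jointly continuous in $z$ and in the observable $C$. We may therefore integrate over $z$ and apply Markov's inequality. With probability at least $1-\delta$,
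$$
\mathcal I:=\int\|\Theta(z)\|^{-5}d\mu\le\delta^{-1}\left(\frac{3\tau\|C\|}{\nu}\right)^{5r/d}e^{5U_r/d}. \tag{6}
$$

#### A.2.3. Final proof

Apply Lemma 2 to the $m^2$ scalar functions $\Theta_{ij}$. Since $\|\Theta\|\le\|\Theta\|_{\rm F}\le\sqrt m$, there are holomorphic functions $h_{ij}$ with
$$
\sum_{i,j}h_{ij}\Theta_{ij}=1,\qquad\sum_{i,j}\int|h_{ij}|^2d\mu\le3m^{3/2}\mathcal I .
$$
For $h=\sum_kh_kz^k$, we have $\int|h|^2d\mu=\sum_k|h_k|^2/(k+1)$. The Cauchy–Schwarz inequality and Lemma 4(ii) give $\|h(A)\|^2\le\tau^4\int|h|^2d\mu$.

The spectrum of $A$ lies in $\mathbb D$, so the identity above may be evaluated at $A$:
$$
W^{-1/2}=\sum_{i,j}h_{ij}(A)\,\Theta_{ij}(A)W^{-1/2}.
$$
It follows that
$$
\sigma_n(\Gamma)^{-1}=\|W^{-1/2}\|\le\tau^2\sqrt{3m^{3/2}\mathcal I}\;Z .
$$
Substituting (6) and Lemma 8 proves (2). ∎

### A.3. The proof of Theorem 2

Let $x$ be a real unit vector with $\|\Gamma x\|=\eta:=\sigma_n(\Gamma)$. Put $t=3n\varepsilon$ and $A'=A+txx^\top$. By Lemma 4(iii), $\tau(A')\le2\tau$.

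Let $F(z)=C(I-zA)^{-1}$, and define $F'$ likewise from $A'$. Then
$$
F'(z)-F(z)=tz\,F(z)x\,x^\top(I-zA')^{-1}.
$$
On the unit circle, Lemma 4(iv) bounds this difference by $2\tau t\eta\sqrt{2n\tau}$, and $\|F\|+\|F'\|\le3\kappa\tau$. The stationary spectral densities $\Phi=F\mathcal QF^*+\mathcal R$ and $\Phi'=F'\mathcal QF'^*+\mathcal R$ are both at least $\kappa^{-1}I$. Therefore
$$
(1+\theta)^{-1}\Phi\preceq\Phi'\preceq(1+\theta)\Phi,\qquad\theta=6\sqrt{2n}\,\kappa^3\tau^{5/2}t\eta. \tag{7}
$$

Under Assumption 2, a trajectory has the law of the error in predicting $(y_0,\dots,y_{2T-1})$ from the infinite past of the stationary process. The variance of a linear functional of this error is an infimum of variances that are linear and monotone in the spectral density. The two trajectory covariances therefore also satisfy (7).

Their $2mT$ relative eigenvalues $\ell_i$ lie in $[(1+\theta)^{-1},1+\theta]$. Bounding the Kullback–Leibler divergence between the two data sets by its symmetrization gives
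$$
\mathrm{KL}\le\frac N2\sum_i(\ell_i+\ell_i^{-1}-2)\le NTm\theta^2 .
$$

Recovery to accuracy $\varepsilon$ determines the trace to within $n\varepsilon$, whereas $\operatorname{tr}A'-\operatorname{tr}A=3n\varepsilon$. The two success events are thus disjoint, and the total variation distance is at least $1/3$. Pinsker's inequality gives $NTm\theta^2\ge2/9$, which is the first inequality in (3). The second follows from Theorem 1(i) and $\|\Gamma\|\le\kappa\tau$. ∎

### A.4. The proof of Lemma 1

Let $\Gamma_T$ consist of the first $T$ block rows of $\Gamma$. For both versions of SIM, the population counterpart of $\widehat{\mathcal H}$ is
$$
\mathcal H=\Gamma_T\mathcal K,\qquad\mathcal K=\operatorname{Cov}(x_T,y_p)\operatorname{Cov}(y_p)^{-1}.
$$
Here $\mathcal Ky_p=\mathbb E[x_T\mid y_p]$. By Assumption 2, the last block of $\mathcal K$ is $K$ for the standard method and $L$ for the variant. The covariance of a trajectory lies between $\kappa^{-1}I$ and $2\kappa^3\tau^2I$.

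**Conditioning.** For $k\le j$,
$$
\operatorname{Cov}(x_j,y_k)=A^{j-k}\Sigma C^\top-A^j(\Sigma-P)(CA^k)^\top .
$$
For $k=0,\dots,j$, the first terms form the transpose of a truncation of $\Gamma(A^\top,C\Sigma)$, with its blocks in reverse order. By Lemma 4(i), the truncation error and the matrix of second terms have norm at most $M_0^{\mathcal O(1)}e^{-j/\tau}$.

The condition on $T$ therefore gives $\sigma_n(\operatorname{Cov}(x_j,(y_0,\dots,y_j)))\ge s/2$ for $j\ge T-1$, and likewise $\sigma_n(\Gamma_{T-1})\ge s/2$. For the standard method, $\operatorname{Cov}(x_T,y_p)=A\operatorname{Cov}(x_{T-1},y_p)$. In both cases,
$$
\sigma_n(\mathcal K)\ge s/(4\omega\kappa^3\tau^2). \tag{8}
$$

**Sampling error.** With probability at least $1-\delta$, the sample covariance of $N\ge p+\log(2/\delta)$ Gaussian vectors in $\mathbb R^p$ has relative spectral error $\mathcal O(\sqrt{(p+\log(2/\delta))/N})$ [25, Section 4.7]. With $p=2mT$ and the covariance bounds above, this gives
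$$
e:=\|\widehat{\mathcal H}_n-\mathcal H\|\le2\|\widehat{\mathcal H}-\mathcal H\|\le M_0^{\mathcal O(1)}\sqrt{T\log(2/\delta)/N}. \tag{9}
$$

**Realization.** Put $\mathcal T=\widehat{\mathcal K}\mathcal K^\dagger$ and $E=(\widehat{\mathcal H}_n-\mathcal H)\mathcal K^\dagger$. Then $\widetilde\Gamma:=\widehat\Gamma\mathcal T=\Gamma_T+E$. By (8), (9) and the condition on $N$, we have $\|E\|\le s/4$. Hence $\sigma_n(\widetilde\Gamma_p)\ge s/4$, and $\mathcal T$ is invertible. Moreover,
$$
\mathcal T^{-1}\widehat A\mathcal T-A=\widetilde\Gamma_p^\dagger(E_f-E_pA),\qquad\mathcal T^{-1}\widehat{\mathcal K}-\mathcal K=\widetilde\Gamma^\dagger(\widehat{\mathcal H}_n-\mathcal H)(I-\mathcal K^\dagger\mathcal K),
$$
and $\|\widehat C\mathcal T-C\|\le\|E\|$.

All three errors are at most $M_0^{\mathcal O(1)}\omega e/s^2$. For the variant, the same bound passes to $K=AL$, because $\|A\|$ and $\|L\|$ are at most $M_0^{\mathcal O(1)}$. The result follows from (9). ∎

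### A.5. The proofs of Theorem 3 and Corollary 1

By Markov's inequality, $\|C\|\le\kappa+\sqrt{mn/\delta}\le M$ with probability at least $1-\delta$. Put $\widetilde A=\Sigma A^\top\Sigma^{-1}$, which does not depend on $C$. Then
$$
\Gamma(A^\top,C\Sigma)=\Gamma(\widetilde A,C)\,\Sigma,\qquad\kappa^{-1}I\preceq\Sigma\preceq\kappa\tau^2I. \tag{10}
$$
We have $\tau(\widetilde A)\le\kappa^2\tau^3$. Since $b_z(A^\top)=b_z(A)^\top$, Lemma 5 gives $U_r(\widetilde A)\le U_r(A)+2r\log(\kappa\tau)$.

Apply Theorem 1(ii) to $A$ and to $\widetilde A$. With probability at least $1-5\delta$, the hypotheses of Lemma 1 hold with $\kappa$ replaced by $M$ and with
$$
s=M^{-\mathcal O(m/(m-r))}\exp\left(-\frac{5U_r}{2(m-r)}\right). \tag{11}
$$
This proves Theorem 3.

For Corollary 1(i), apply Theorem 2 with $m=r$ and $\varepsilon=\min\{n^{-q},1/(2\tau)\}/(3n)$, enlarging $\kappa$ if necessary. It gives $e^{2U_r/r}\le n^{\mathcal O(1)}$.

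For Corollary 1(ii), we have $m/(m-r)\le1+1/\vartheta$. With $\delta=1/(5n)$, equations (4) and (11) give $s\ge n^{-\mathcal O(1)}$. By Lemma 4(iii), replacing $A$ with a matrix at distance $t\le1/(2\tau)$ changes $\Sigma$ and both observability operators by at most $n^{\mathcal O(1)}t$. It changes $\sigma_n(A)$ by at most $t$. Lemma 1 therefore applies with $s/2$, $2\tau$ and $2\omega$ throughout a ball of radius $n^{-\mathcal O(1)}$ around $A$. ∎

### A.6. The proof of Proposition 1

Write $x=(x_0,\dots,x_{J-1})$ with $x_j\in\mathbb R^r$, and set $x_j=0$ for $j\ge J$. Let $S$ be the block shift $(Sx)_j=x_{j+1}$. Put
$$
D=\operatorname{diag}(I,\,m^7I,\,I,\dots,I),\qquad A=DSD^{-1}.
$$
Then $\tau\le Jm^7\le m^8$. The $r$ outputs $[I\ 0\ \cdots\ 0]$ have observability matrix $D^{-1}$, so Theorem 1(i) gives $U_r\le7r\log m$.

Now let $C=[G_0\ \cdots\ G_{J-1}]$ be standard Gaussian. By Markov's inequality, $\sum_i\|G_i\|\le m^3$ with probability at least $1-1/m$. Each column of $G_1$ lies within $m^{-2}$ of the span of the others with probability at most $m^{-2}$. Hence $\sigma_r(G_1)\ge m^{-3}$ with probability at least $1-1/m$. Assume that both events occur.

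The $j$-th block of $\Gamma Dx$ is
$$
G_0x_j+m^7G_1x_{j+1}+\sum_{i\ge2}G_ix_{j+i}.
$$
Since $(J-1)m<Jr$, some $x\ne0$ makes these blocks vanish for $0\le j\le J-2$. Put $a_j=\max_{i\ge j}\|x_i\|$. The equations give $\|x_{j+1}\|\le a_j/m$ for all $j$, and so $a_{j+1}\le a_j/m$. Therefore
$$
\|\Gamma Dx\|=\|G_0x_{J-1}\|\le m^{4-J}\|x\|\le m^{4-J}\|Dx\|.\qquad∎
$$

### A.7. The proof of Theorem 4

(i) Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $z$ be a pole at which the minimum defining $\Delta$ is attained. Every nonzero diagonal entry of $b_z(\Lambda)$ has modulus at least $\gamma/2$. Thus $\pi_m(b_z(\Lambda))\le\Delta(2/\gamma)^{m-1}$. Lemma 5 gives $e^{-U_m/m}\le2\chi\Delta^{1/m}/\gamma$, and Theorem 1(i) gives the right inequality.

For the left inequality, $(A,C)$ is almost surely observable because the poles are distinct. Lemma 7(ii) and Weyl's product inequalities give, for each $l$,
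$$
\|\Theta(\lambda_l)\|^{m-1}\ge\pi_1(b_{\lambda_l}(A_\circ))\ge\prod_{i\ne l}|b_{\lambda_l}(\lambda_i)|\ge\Delta .
$$
Since $X^{-1}\Theta_{ij}(A)=\Theta_{ij}(\Lambda)X^{-1}$,
$$
\Delta^{\frac2{m-1}}\|X^{-1}W^{-1/2}\|_{\rm F}^2\le\sum_{i,j}\|X^{-1}\Theta_{ij}(A)W^{-1/2}\|_{\rm F}^2\le\|X^{-1}\|^2Z^2 .
$$
Hence $\|W^{-1/2}\|\le\chi Z\Delta^{-1/(m-1)}$, and Lemma 8 completes the proof.

(ii) The matrix $\widetilde A$ in (10) has the same poles as $A$, and it has an eigenvector matrix with condition number at most $\chi\kappa^2\tau^2$. Apply (i) to $A$ and $\widetilde A$, and bound $\|C\|$ as in Section A.5. With probability at least $1-3\delta$, Lemma 1 applies with $s=(M\chi)^{-\mathcal O(1)}\Delta^{1/(m-1)}$.

By the Bauer–Fike theorem and continuity, the eigenvalues of $A+E$ lie in the discs of radius $\chi\|E\|$ around the poles. Each connected union of these discs contains equally many eigenvalues of $A$ and of $A+E$. Thus $d_{\rm H}(A+E,A)\le2n\chi\|E\|$, and it suffices to use Lemma 1 with accuracy $\varepsilon/(2n\chi)$.

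(iii) Here $\chi\|A'-A\|\le\gamma/4$, so the discs are disjoint and each contains exactly one pole $\lambda_i'$ of $A'$. Since $\sum_i(\lambda_i'-\lambda_i)=3n\varepsilon$, some $\lambda_i'$ is at distance at least $3\varepsilon$ from $\lambda_i$, which is its nearest pole of $A$. Hence $d_{\rm H}(A,A')\ge3\varepsilon$, and the two success events are disjoint. The argument of Section A.3 gives the first inequality in (3), into which we substitute the right inequality of (i). ∎
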